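\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A short convergence proof of feasible Newton methods for symmetric tensor $Z$-eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Bai and Xu compute $Z$-eigenpairs of a symmetric tensor by a line search Newton method on the unit sphere. Their main result is that, under a second order condition, the method converges globally and quadratically and eventually takes unit steps. We give a short, self-contained proof. It rests on one estimate: every sufficiently short trial step passes the line search test, whether or not the iterate is nearly stationary. Unit steps therefore come first, and stationarity follows from them in one line. Convergence of the whole sequence, which the original rate theorem assumes, becomes a conclusion. The same argument covers their second method, which is based on nonlinear equations.
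\end{abstract}

\section{Introduction}

Fix integers $m,n\ge2$ and a real tensor $\A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$. We assume that $\A$ is symmetric, so that permuting the indices does not change an entry. For $x\in\R^n$, put
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=x^T(\A x^{m-1}).
\]
The polynomial $\phi(x)=\frac1m\A x^m$ then has gradient $\A x^{m-1}$.

\begin{definition}[\cite{Lim,Qi}]
A unit vector $x\in\R^n$ is a $Z$-eigenvector of $\A$, with $Z$-eigenvalue $\lambda\in\R$, if $\A x^{m-1}=\lambda x$.
\end{definition}

Necessarily $\lambda=\A x^m$. Thus the $Z$-eigenvectors are the zeros on the unit sphere $\B$ of
\[
F(x)=\A x^{m-1}-(\A x^m)\,x,
\]
or equivalently the stationary points of $\phi$ on $\B$.

Several iterations for this problem are available. Kolda and Mayo \cite{KM} analysed a shifted power method; Guo, Lin and Liu \cite{GLL} gave a Newton iteration for nonnegative tensors; Jaffe, Weiss and Nadler \cite{JWN} proved local quadratic convergence of an orthogonal Newton correction method, which is the local iteration studied below. Li, Bai and Xu \cite{LBX} combined this iteration with a backtracking line search on $\phi$. Their main result \cite[Theorems 2.7 and 2.8]{LBX} says that if the second order sufficient condition holds at one accumulation point, then all accumulation points are $Z$-eigenvectors. If the iterates converge to that point, they do so quadratically and the steplength is eventually $1$. A companion result \cite[Theorem 3.3]{LBX}, whose proof is omitted there, uses a line search on $\frac12\|F\|^2$.

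The existing proofs analyse the line search twice. In \cite{LBX}, stationarity comes from a limit argument with two cases, according to whether the steplengths tend to zero. A separate expansion then shows that unit steps are accepted. The closest general results are those of Bortoloti et al.\ \cite{BFFY,BFF} for vector fields on manifolds. They likewise use a case analysis for stationarity \cite[Theorem 3]{BFF}, and a unit step lemma that needs both the local rate and an error bound \cite[Lemma 6]{BFF}. For line searches on the objective, see \cite{YSA} for the first part and \cite[Section 4.1]{BIM} for the second. Even for strongly convex functions on $\R^n$, the analysis in \cite[Section 9.5.3]{BV} uses one line search estimate for the damped phase and another for the quadratic phase.

Our proof analyses the line search once. Where the Hessian is uniformly positive definite, every trial step below a fixed length is accepted. So a step that results from backtracking cannot be very short. But the steps taken there tend to zero, because $\phi$ is bounded. Hence backtracking stops, the Newton directions tend to zero, and so does $F$. No case analysis, error bound or separate argument for convergence of the whole sequence is needed. The expansions of the normalization map and the bordered matrix in \cite{LBX} also disappear, since we apply Taylor's theorem directly to $\phi(y/\|y\|)$.

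The ingredients are classical, and the contribution is their arrangement. Taylor bounds on tangent spaces are standard in Riemannian optimization \cite{AMS,BAC}; see \cite{Spr} for a direct local analysis of Newton's method in that setting. Rescaling the solution before comparing it with the Newton point is familiar from Shub's projective Newton method \cite{Shub}, and a rescaling is also used in \cite{JWN}. That each damped step costs a fixed decrease is the idea of \cite[Section 9.5.3]{BV}, and that short steps succeed is a basic principle of trust region methods \cite{CGT}. None of these works is needed to check the proofs.

Section \ref{opt} proves the main theorem, and Section \ref{eqn} treats the companion method. Section \ref{hyp} shows why two hypotheses that are not explicit in \cite{LBX} have to be stated. Section \ref{con} concludes.

We write $\|\cdot\|$ for the Euclidean norm, $F'$ for the Jacobian of $F$, and $\pi(y)=y/\|y\|$. For $x\in\B$, the matrix $Q_x=I-xx^T$ is the orthogonal projector onto $x^\perp$, and $F(x)=Q_x\nabla\phi(x)\in x^\perp$.

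\section{The optimization based Newton method}\label{opt}

For $x\in\B$, define $H_x:x^\perp\to x^\perp$ by
\[
H_xu=Q_xF'(x)u=Q_x\big(\nabla^2\phi(x)-(\A x^m)I\big)u .
\]
In an orthonormal basis $U_x$ of $x^\perp$, this is the matrix $U_x^TF'(x)U_x$ of \cite{LBX}. A \emph{Newton direction} at $x$ is a solution of
\begin{equation}\label{newton}
H_xd=-F(x),\qquad d\in x^\perp .
\end{equation}
We record the Taylor estimates in Subsection \ref{tay} and prove convergence in Subsection \ref{glob}.

\subsection{A homogeneous extension of the objective}\label{tay}

Let $f(y)=\phi(\pi(y))$ for $y\ne0$. Since $\pi'(y)=Q_{\pi(y)}/\|y\|$, the chain rule gives
\begin{equation}\label{grad}
\nabla f(y)=F(\pi(y))/\|y\| .
\end{equation}

\begin{lemma}\label{taylor}
There is $L>0$ such that, for all $x\in\B$ and $u\in x^\perp$,
\begin{gather}
\|\nabla f(x+u)\|\le L,\qquad \|H_xu\|\le L\|u\|,\label{T0}\\
\|Q_x\nabla f(x+u)-F(x)-H_xu\|\le L\|u\|^2,\label{T1}\\
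f(x+u)\le\phi(x)+F(x)^Tu+\tfrac12u^TH_xu+L\|u\|^3.\label{T2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{grad}, $\nabla f=F$ on $\B$. Differentiating along $\B$ gives $\nabla^2f(x)u=F'(x)u$, so $Q_x\nabla^2f(x)u=H_xu$. The $j$-th derivative of $f$ is continuous and positively homogeneous of degree $-j$. Hence one constant $L$ bounds the operator norms of the first three derivatives on $\{y:\|y\|\ge1\}$. This set contains the hyperplane $x+x^\perp$. So \eqref{T0} holds, and Taylor's theorem on the segment from $x$ to $x+u$ gives \eqref{T1} and \eqref{T2}.
\end{proof}

\subsection{The local iteration and the line search}\label{glob}

We use the second order condition in the following form, which does not presuppose $F(\bar x)=0$.

\medskip\noindent
\textbf{Assumption (A).} The point $\bar x\in\B$ satisfies $u^TH_{\bar x}u>0$ for all nonzero $u\in\bar x^\perp$.
\medskip

The function $u^TH_xu=u^TF'(x)u$ is continuous on the compact set of orthonormal pairs $(x,u)$. So Assumption (A) provides $\eta>0$ and $0<r\le\min\{1,\eta/(8L)\}$ such that
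\begin{equation}\label{pd}
u^TH_xu\ge\eta\|u\|^2\quad\text{for all } x\in V:=\{x\in\B:\|x-\bar x\|\le r\},\ u\in x^\perp .
\end{equation}
In particular $\|H_xu\|\ge\eta\|u\|$, and each $x\in V$ has exactly one Newton direction.

The local result of \cite[Theorem 2]{JWN} and \cite[Theorem 2.5]{LBX} is, under Assumption (A), a single substitution into \eqref{T1}.

\begin{theorem}\label{local}
Let Assumption (A) hold and let $F(\bar x)=0$. If $x\in V$ has Newton direction $d$, then
\begin{equation}\label{quad}
\|\pi(x+d)-\bar x\|\le\frac{4L}{\eta}\|x-\bar x\|^2\le\frac12\|x-\bar x\| .
\end{equation}
\end{theorem}

\begin{proof}
Put $c=x^T\bar x=1-\frac12\|x-\bar x\|^2\ge\frac12$. Then $\bar x/c=x+e$, where $e=Q_x(\bar x-x)/c\in x^\perp$ and $\|e\|\le2\|x-\bar x\|$. By \eqref{grad}, $\nabla f(x+e)=0$. So \eqref{newton} and \eqref{T1} give
\[
\eta\|d-e\|\le\|H_x(d-e)\|=\|F(x)+H_xe\|\le L\|e\|^2\le4L\|x-\bar x\|^2 .
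\]
On $\{y:\|y\|\ge1\}$, the map $\pi$ is the projection onto the closed unit ball and hence does not increase distances. As $\bar x=\pi(x+e)$, we get $\|\pi(x+d)-\bar x\|\le\|d-e\|$. The second inequality in \eqref{quad} holds by the choice of $r$.
\end{proof}

As in \cite{LBX}, call $d$ a \emph{curve descent direction} at $x$ if $f(x+\alpha d)<\phi(x)$ for all small $\alpha>0$. Since $\nabla f(x)=F(x)$, this follows from $F(x)^Td<0$ and implies $F(x)^Td\le0$.

\medskip\noindent
\textbf{Algorithm O} (\cite[Algorithm 2]{LBX}). Choose $\sigma\in(0,\frac12)$, $\rho\in(0,1)$ and $x_0\in\B$. For $k=0,1,\ldots$, as long as $F(x_k)\ne0$:
\begin{enumerate}
\item Let $d_k$ be a Newton direction at $x_k$. If there is none, or if it is not a curve descent direction, use a fallback direction such as $d_k=-F(x_k)$.
\item Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\ldots\}$ such that
\begin{equation}\label{armijo}
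f(x_k+\alpha d_k)\le\phi(x_k)+\sigma\alpha F(x_k)^Td_k .
\end{equation}
\item Set $x_{k+1}=\pi(x_k+\alpha_kd_k)$.
\end{enumerate}

We allow any fallback directions with $F(x_k)^Td_k\le0$; this sign condition is discussed in Section \ref{hyp}. A run that reaches $F(x_k)=0$ has found a $Z$-eigenvector, so we consider infinite runs.

The next proposition is the only line search estimate needed. Put
\[
\delta=\big(\tfrac12-\sigma\big)\eta/L .
\]

\begin{proposition}\label{short}
Let Assumption (A) hold and let $x_k\in V$. Then $d_k$ is the Newton direction, and \eqref{armijo} holds for every $\alpha\in(0,1]$ with $\|\alpha d_k\|\le\delta$.
\end{proposition}

\begin{proof}
The Newton direction $d$ at $x=x_k$ satisfies $s:=-F(x)^Td=d^TH_xd\ge\eta\|d\|^2>0$, so the algorithm uses it. By \eqref{T2},
\[
f(x+\alpha d)-\phi(x)\le-\alpha s+\tfrac12\alpha^2s+L\|\alpha d\|^3
\le-\tfrac12\alpha s+\alpha L\delta\|d\|^2\le-\sigma\alpha s .\qedhere
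\]
\end{proof}

We can now prove the main theorem, which contains \cite[Theorems 2.7 and 2.8]{LBX}.

\begin{theorem}\label{main}
Let Algorithm O generate $\{x_k\}$. Then $\{x_k\}\subset\B$ and $\{\phi(x_k)\}$ is nonincreasing. If some accumulation point $\bar x$ satisfies Assumption (A), then:
\begin{enumerate}
\item[\rm(i)] $\alpha_k=1$ for all large $k$;
\item[\rm(ii)] $\bar x$ is a $Z$-eigenvector of $\A$, with $Z$-eigenvalue $\A\bar x^m$;
\item[\rm(iii)] the whole sequence converges to $\bar x$, and $\|x_{k+1}-\bar x\|\le(4L/\eta)\|x_k-\bar x\|^2$ for all large $k$.
\end{enumerate}
In particular, every accumulation point is a $Z$-eigenvector.
\end{theorem}

\begin{proof}
The iterates lie in $\B$ by construction. By \eqref{armijo}, the bounded sequence $\{\phi(x_k)\}$ is nonincreasing, so it converges. On the infinite set $K=\{k:x_k\in V\}$, \eqref{pd} and \eqref{armijo} give
\begin{equation}\label{steps}
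\sigma\eta\|\alpha_kd_k\|^2\le\sigma\alpha_k\,d_k^TH_{x_k}d_k\le\phi(x_k)-\phi(x_{k+1})\longrightarrow0 .
\end{equation}
So there is $k_0\in K$ such that $\|\alpha_kd_k\|\le\rho\delta$ for all $k\in K$ with $k\ge k_0$. For these $k$ we have $\alpha_k=1$, since otherwise the preceding trial $\alpha_k/\rho$ would have been accepted by Proposition \ref{short}.

It follows that $\|F(x_k)\|=\|H_{x_k}d_k\|\le L\|d_k\|\to0$ along $K$. A subsequence of $\{x_k\}_{k\in K}$ tends to $\bar x$, so $F(\bar x)=0$. This is (ii).

Theorem \ref{local} now shows that $k\in K$ and $k\ge k_0$ imply $k+1\in K$. Hence $K$ contains every $k\ge k_0$. This gives (i), and \eqref{quad} gives (iii).
\end{proof}

The proof in \cite{LBX} deduces the assertion about every accumulation point from the monotonicity of $\{\phi(x_k)\}$. Monotonicity alone shows only that these points share one value of $\phi$. Part (iii) supplies the missing step.

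\section{The nonlinear equations based Newton method}\label{eqn}

The second method measures progress by $\theta(x)=\frac12\|F(x)\|^2$.

\medskip\noindent
\textbf{Algorithm E} (\cite[Algorithm 3]{LBX}, with $\sigma<\frac12$). Make two changes to Algorithm O. Use a Newton direction whenever one exists, and otherwise a fallback with $\nabla\theta(x_k)^Td_k\le0$, such as $-\nabla\theta(x_k)$. Replace \eqref{armijo} by
\begin{equation}\label{armijoE}
\theta(\pi(x_k+\alpha d_k))\le\theta(x_k)+\sigma\alpha\nabla\theta(x_k)^Td_k .
\end{equation}

A Newton direction $d$ at $x$ satisfies $\nabla\theta(x)^Td=F(x)^TH_xd=-\|F(x)\|^2$. For such a direction the test reads
\begin{equation}\label{testE}
\|F(\pi(x+\alpha d))\|^2\le(1-2\sigma\alpha)\|F(x)\|^2 .
\end{equation}
Short steps are again accepted, with the same $\delta$.

\begin{proposition}\label{shortE}
Let Assumption (A) hold and let $x\in V$ have Newton direction $d$. Then \eqref{testE} holds for every $\alpha\in(0,1]$ with $\|\alpha d\|\le\delta$.
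\end{proposition}

\begin{proof}
Put $u=\alpha d$ and $g=\nabla f(x+u)$. By \eqref{grad}, $g\perp x+u$. So $x^Tg=-u^TQ_xg$, and $\|g\|^2\le(1+\|u\|^2)\|Q_xg\|^2$. Since $\|x+u\|^2=1+\|u\|^2$, we obtain from \eqref{grad}, \eqref{T0} and \eqref{T1} in turn that
\begin{align}
\|F(\pi(x+u))\|&\le(1+\|u\|^2)\|Q_xg\|\le\|Q_xg\|+L\|u\|^2\notag\\
&\le(1-\alpha)\|F(x)\|+2L\|u\|^2 .\label{res}
\end{align}
If $\|u\|\le\delta$, then $2L\|u\|^2\le(1-2\sigma)\alpha\eta\|d\|\le(1-2\sigma)\alpha\|F(x)\|$. Hence $\|F(\pi(x+u))\|\le(1-2\sigma\alpha)\|F(x)\|$. Squaring gives \eqref{testE}, because $0<1-2\sigma\alpha<1$.
\end{proof}

\begin{theorem}\label{mainE}
Let Algorithm E generate $\{x_k\}$. If some accumulation point $\bar x$ satisfies Assumption (A), then conclusions {\rm(i)--(iii)} of Theorem \ref{main} hold.
\end{theorem}

\begin{proof}
The sequence $\{\theta(x_k)\}$ is nonnegative and nonincreasing. Along $K=\{k:x_k\in V\}$ we therefore have
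\[
\sigma\eta^2\|\alpha_kd_k\|^2\le\sigma\alpha_k\|F(x_k)\|^2\le\theta(x_k)-\theta(x_{k+1})\longrightarrow0 .
\]
With this in place of \eqref{steps}, and Proposition \ref{shortE} in place of Proposition \ref{short}, the proof of Theorem \ref{main} applies word for word.
\end{proof}

This proof, including Theorem \ref{local}, uses \eqref{pd} only through $\|H_xu\|\ge\eta\|u\|$. So Theorem \ref{mainE} remains true when $H_{\bar x}$ is merely invertible, which is the hypothesis used in \cite{BFFY,BFF}.

\section{Remarks on the hypotheses}\label{hyp}

\textbf{The sign condition.} Besides $-F(x_k)$, the paper \cite{LBX} offers as a fallback the solution of
\[
\big(F'(x_k)^2+\mu\|F(x_k)\|I\big)d=-F'(x_k)F(x_k),\qquad\mu>0 .
\]
Its proof takes $F(x_k)^Td_k\le0$ for granted. For this fallback the inequality can fail, and the asserted monotonicity fails with it. Take $m=n=2$, $\mu=1$, $\sigma=\frac13$, $x_0=(1,0)^T$ and
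\[
\A=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad\text{so that}\qquad
F(x_0)=\begin{pmatrix}0\\1\end{pmatrix},\quad
F'(x_0)=\begin{pmatrix}0&-1\\1&-1\end{pmatrix}.
\]
The Newton direction $(0,1)^T$ is rejected as an ascent direction, and the fallback returns the same vector. The unit step passes \eqref{armijo}, yet $\phi(x_1)=\frac14>0=\phi(x_0)$.

For conclusions (i)--(iii), we used the sign condition only to obtain the limit in \eqref{steps}. They therefore hold for \emph{arbitrary} fallback directions in both of the following situations.
\begin{itemize}
\item The sequence converges to $\bar x$, as assumed in \cite[Theorem 2.8]{LBX}. The limit in \eqref{steps} is then automatic.
\item The second order condition is taken to include $F(\bar x)=0$, as in Assumption (A) of \cite{LBX}. Shrink $V$ so that $\|F\|\le\eta\delta$ on $V$. Then $\|d_k\|\le\delta$ and $\alpha_k=1$ for every $k\in K$, and Theorem \ref{local} applies.
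\end{itemize}
The same is true for Algorithm E.

\medskip\noindent
\textbf{The range of $\sigma$ in Algorithm E.} In \cite[Theorem 3.3]{LBX}, any $\sigma\in(0,1)$ is allowed. Conclusion (ii) does hold in this range. Indeed, on $V$ we have $\|d\|^2\le L\|F(x)\|/\eta^2$, so \eqref{res} gives
\[
\|F(\pi(x+\alpha d))\|\le\big(1-\alpha+2L^2\alpha^2/\eta^2\big)\|F(x)\|,\qquad0<\alpha\le1 .
\]
Thus \eqref{testE} holds for all $\alpha$ below a positive threshold independent of $x\in V$. The steplengths are bounded away from zero on $K$, and $\alpha_k\|F(x_k)\|^2\to0$ along $K$ yields $F(\bar x)=0$.

Unit steps and the quadratic rate, however, require $\sigma<\frac12$. If $\sigma\ge\frac12$, then \eqref{testE} with $\alpha=1$ forces $F(x_{k+1})=0$. So an infinite run has $\alpha_k\le\rho$ on $K$, and \eqref{grad} and \eqref{T1} give
\[
\|F(x_{k+1})\|\ge(1-\rho)\|F(x_k)\|-(L/\eta^2)\|F(x_k)\|^2,\qquad k\in K .
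\]
Since $\|F(x_k)\|=O(\|x_k-\bar x\|)$, convergence to $\bar x$ is then at best linear.

\section{Conclusion}\label{con}

For both feasible Newton methods, the line search accepts every sufficiently short step near a point where the second order condition holds. This one fact gives the unit steplength before anything is known about stationarity. Stationarity then follows from the Newton equation. Convergence of the whole sequence and its quadratic rate follow from one Taylor estimate for the homogeneous function $\phi(y/\|y\|)$.

\end{document}
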